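# The Dinur-Nissim Algorithm Against Arbitrary Selection Functions: Breaking Privacy of Almost All Graph Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choromanski and Malkin (PODS, 2012) introduced graph databases in which a public *selection function* decides which edges of a queried subgraph contribute their secret weights to the answer. They proved that the Dinur-Nissim attack succeeds if edges are often *active*, if no edge has a large effect on the answer, and if a numerical inequality links the two conditions.

We ask what activity alone implies. For a database of $m$ edges and a perturbation bounded by $h$, we prove:

- In the worst case, activity does not suffice. Perturbation $1/2$ can make two complementary databases indistinguishable.
- For almost every database, it does. For every selection function of constant activity, the unmodified attack recovers all but $O(h^2+\log^2 m)$ weights. We determine the whole tradeoff between perturbation, activity and a sufficiently large number of queries. Up to a constant factor, no adversary can guarantee more, even an adaptive and computationally unbounded one.
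- When the selected edges are the bridges, there are no exceptional databases. In particular, perturbation $o(\sqrt m)$ is blatantly non-private on all planar graphs and all graphs of bounded degree.

The query matrices that arise can have a very small least singular value, so the usual analysis of linear attacks does not apply. We use instead a disqualifying lemma for cubes of candidate solutions.

**General Terms:** Algorithms, Theory

**Keywords:** Graph Privacy, Reconstruction Attacks, Dependent Queries, Smoothed Analysis

## 1. INTRODUCTION

A curator who publishes sums of private records often leaves some records out. Groups may be trimmed to equal size, and records that form a sensitive pattern may be withheld. Whether one record is counted then depends on which other records were requested. We study how much protection such rules can give against reconstruction of the database.

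**The Dinur-Nissim Attack and the Graph Model.** Dinur and Nissim [DN03] showed that $m$ secret bits can be almost entirely recovered from random subset sums with perturbation $o(\sqrt m)$. Their algorithm, the *DN attack*, finds a fractional database consistent with the answers and rounds it.

In the model of Choromanski and Malkin [CM12], the bits are weights on the edges of a public graph. The answer to a set $S$ of edges is the perturbed weight of a subset $\Lambda(S)\subseteq S$, for instance the bridges of $S$. An edge is *active* in $S$ if it is selected and its removal does not affect the selection of the other edges. Its *activity* is the probability of this event for a random $S$ containing it.

Theorem 3 of [CM12] shows that the DN attack tolerates perturbation $o(\sqrt m)$ under three hypotheses. For sums of weights they read:

1. Every edge has activity at least $\eta$.
2. Adding an edge changes the answer by an amount in $[-A,B]$.
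3. $\eta/(1-\eta)>2(A+B)$.

### 1.1 Motivation and Goals

**Selection functions:** A hypothesis like the first is needed, since an edge that is never counted cannot be recovered. The other two are restrictive, since a single new edge can destroy arbitrarily many bridges. We want to know what the first hypothesis gives by itself.

**Tradeoff between perturbation and privacy:** For plain sums, [CM12] place the number of bits that perturbation $h$ can protect between roughly $h^2/\log m$ and $h^2$. We want the exact order of this number when the curator may also design the selection function.

### 1.2 Our Results

As in [CM12], attacks are called negative results and mechanisms are called positive results.

#### 1.2.1 Arbitrary Selection Functions

Activity alone does not permit reconstruction of every database (Proposition 1). However, the exceptions are exponentially rare.

**A Negative Result.** Suppose that all activities are at least $\eta$, and that the number $t$ of queries exceeds a fixed polynomial in $m/\eta$. For almost every database, the DN attack makes

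$$O\big(k\log(2+m/k)\big)\ \text{ errors, where }\ k=\frac1\eta\Big(h+\frac{h^2}{\log t}\Big) \tag{1}$$

(Theorem 1). The database need not be uniformly random. One may start from any database and flip each bit with a small constant probability.

**A Positive Result.** For $\eta\le1/4$ and $k\le m/8$, there are a selection function and a mechanism that force every adversary to make as many errors as in (1), up to a constant factor (Theorem 2).

For constant $\eta$, polynomial $t\ge m^2$ and $\log m\le h\le m^{0.49}$, the two logarithms in (1) cancel. Thus the best selection function protects $\Theta(h^2)$ bits of a random database.

#### 1.2.2 Bridge Counters

The main example of [CM12] selects the bridges. Their analysis requires each edge to lie in few cycles, which already fails for the square grid. We prove a variance inequality for bridges that holds in every graph. It shows that for bridges the first hypothesis suffices for *every* database (Theorem 3).

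### 1.3 Related Work

The DN attack was strengthened in [DMT07, DY08] and extended to dependent queries, such as contingency tables, in [KRSU10, De12, KRS13]. The general guarantee in this line of work is $4th^2/\sigma_{\min}^2$ errors, where $\sigma_{\min}$ is the least singular value of the query matrix [KRS13, Theorem 2.1]. In the example of Proposition 1 we have $\sigma_{\min}^2\le t/m$, so this bound exceeds $m$. Theorem 1 still gives $O(h^2+\log^2m)$.

Discrepancy gives further criteria [MN12, NTZ13]. These either recover every database, which is impossible under our hypothesis, or recover a subset of the entries once the others are fixed. Inner products of weak random sources are studied in two-party privacy [MMP+10, HMST22]. There each bit remains unpredictable under every conditioning, whereas our query coordinates may be determined by the others most of the time. Reconstruction attacks on graphs with private weights [Sea16, IPR26] concern particular optimization problems.

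At a binary vector, the error of a box-constrained linear program lies in an orthant, and this helps in recovering *random* binary vectors. We take this observation from work on noiseless systems in general position [DT10, MR11, Mao11]. We also use the ε-net theorem [BEHW89], Elton's theorem [Elt83, MV03] and Maurey's sampling argument [Pis81]. The proof for bridges starts from the classical Cramér-Rao device of bounding a variance by a covariance with a test function.

## 2. RESULTS FOR ARBITRARY SELECTION FUNCTIONS

### 2.1 Model and basic definitions

The edges are $[m]=\{1,\dots,m\}$, and a database is a vector $d\in\{0,1\}^m$. We write $x(S)=\sum_{e\in S}x_e$. Logarithms are natural, and $\mathrm{neg}(m)$ means $m^{-\omega(1)}$.

**Definition 1.** *A selection function maps each $S\subseteq[m]$ to a set $\Lambda(S)\subseteq S$. An edge $e\in S$ is active in $S$ if $\Lambda(S)=\Lambda(S-e)\cup\{e\}$. Its activity is $\eta_e=\Pr[e\text{ is active in }S\mid e\in S]$, for uniform $S$.*

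A mechanism with perturbation $h$ answers $S$ with any number within $h$ of $d(\Lambda(S))$. The function $\Lambda$ is public and does not depend on $d$. This is the *basic setting* of [CM12]. That paper also applies an increasing function to each weight, which for binary weights only rescales $h$.

The DN attack draws $t$ independent uniform sets $S_j$ and receives answers $a_j$. It finds any $x\in[0,1]^m$ with $|x(\Lambda(S_j))-a_j|\le h$ for all $j$, and rounds each $x_e$ to the nearest bit.

**Definition 2** ([SV86]). *A distribution on databases is $\alpha$-unpredictable if each bit, given the preceding bits, takes each value with probability at least $\alpha$.*

### 2.2 A Negative Result for Almost All Databases

**Theorem 1.** *For every $\alpha\in(0,\frac12]$ there is a constant $C$ with the following property. Let $\Lambda$ be any selection function, let $0<\eta\le1$, and let $U=\{e:\eta_e\ge\eta\}$. Let $h,L\ge1$, put $k=(h+h^2/L)/\eta$, and take integers*

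$$t\ge Cm\exp(L)/\eta^2,\qquad K\ge Ck\log(2+m/k).$$

*With probability at least $1-2^{-m}$ over the $t$ queries, there is a set $\mathcal B$ of databases such that:*

- *$\mathcal B$ has probability at most $\exp(-\alpha K/16)$ under every $\alpha$-unpredictable distribution;*
- *for every $d\notin\mathcal B$, all answers with perturbation $h$, and every solution of the linear program, the DN attack errs on fewer than $K$ edges of $U$.*

When $t\ge(Cm/\eta^2)^2$, the choice $L=\frac12\log t$ gives (1). The choices $L=\frac12\log m$ and $L=1$ give the two parts of the next statement.

**Corollary 1.** *Fix $\alpha,\eta>0$. Let all activities be at least $\eta$, and let $d$ be drawn from an $\alpha$-unpredictable distribution, independently of the queries. With probability $1-\mathrm{neg}(m)$, the DN attack with $m^2$ queries makes $O(h^2+\log^2m)$ errors. If $h=o(\sqrt m)$, then $O(m)$ queries suffice for $o(m)$ errors.*

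Even an exceptional database is confined to a short list.

**Corollary 2.** *In Theorem 1, suppose that $U=[m]$. With probability at least $1-2^{-m}$ over the queries, every sequence of answers is consistent with at most $\exp(O(k\log(2+m/k)))$ databases.*

The disqualifying lemmas of [DN03, CM12] show that every large error vector is likely to be exposed by a random query. Under our hypothesis this is false. What remains true is that a whole cube of error vectors cannot escape together. Let $X\in\{0,1\}^m$ be the indicator vector of $\Lambda(S)$ for uniform $S$.

**Definition 3.** *A set $\mathcal W\subseteq\mathbb R^m$ $\gamma$-shatters $T\subseteq[m]$ if for each $\sigma\in\{-1,1\}^T$ some $w^\sigma\in\mathcal W$ equals $\gamma\sigma$ on $T$. The other coordinates of $w^\sigma$ are unrestricted.*

**Lemma 1 (Disqualifying Lemma for Cubes).** *There is an absolute constant $C_0\ge1$ such that the following holds, in the notation of Theorem 1. Suppose that $0<\gamma\le1$ and that $\mathcal W$ $\gamma$-shatters a set $T\subseteq U$ with $|T|\ge128C_0k/\gamma^2$. Then some $w\in\mathcal W$ satisfies*

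$$\Pr\big[|\langle w,X\rangle|>2h\big]\ge\frac{\eta}{8C_0}\exp(-L/2).$$

The proofs are in Appendix A. The lemma implies that the error vectors surviving all queries shatter no large set. This lets us give each badly reconstructed database a label of $O(k\log(2+m/k))$ bits. Databases with the same label nearly agree on a fixed set of $K$ edges, so each label accounts for very little probability.

**Remark 1.** The proof uses $\Lambda$ only through inequality (2) below. Theorem 1 therefore holds for any distribution of subset-sum queries $X$ such that, for $e\in U$, the expected variance of $X_e$ given the other coordinates is at least $\eta/4$.

### 2.3 Positive results

Both constructions use a rule that trims two groups to almost equal size.

**Definition 4.** *A block consists of two disjoint sets of edges $P^+,P^-$ of equal size. Given $S$, put $\Delta=|S\cap P^+|-|S\cap P^-|$. The balancing rule selects all edges of $S$ in the block, except the first $2\lfloor|\Delta|/2\rfloor$ of them on the side where $S$ has more.*

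**Proposition 1.** *Let $m$ be even, and let $\Lambda$ be the balancing rule on one block of size $m$. All activities are at least $1/4$, and adding an edge changes $\Lambda(S)$ in at most five places. Yet a mechanism with perturbation $1/2$ can answer all queries identically on two complementary databases.*

So the third hypothesis of [CM12] cannot simply be dropped, and Theorem 1 needs its exceptional set. The next theorem shows that its error bound is optimal.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $0<\eta\le1/4$, $h\ge1$ and $t\ge2$, and suppose that $k=(h+h^2/\log t)/\eta\le m/8$. There are a selection function with all activities at least $\eta$ and an efficient mechanism with perturbation $h$ against which, on a uniformly random database, every adversary asking at most $t$ queries makes at least $ck\log(2+m/k)$ errors with probability at least $1-1/t-\exp(-ck)$.*

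The adversary may be adaptive and computationally unbounded. The construction uses blocks of size about $\log(m/k)$. A random database contains about $k$ blocks whose weights coincide with the indicator of one side, and each such block is as cheap to hide as a single bit. The details are in Appendix B.

## 3. RESULTS FOR BRIDGE COUNTERS

Now let $\Lambda(S)$ be the set of bridges of the subgraph $S$. Deleting a bridge does not change the set of cycles, so an edge is active exactly when it is a bridge. Thus $\eta_e$ is the probability that $S-e$ does not connect the endpoints of $e$.

**Theorem 3.** *For every graph with $m$ edges, each of the following holds with probability $1-\mathrm{neg}(m)$, simultaneously for all databases and all answers with perturbation $h$.*

*(a) If all activities are at least $\eta$ and $t\ge\eta^{-4/3}m\log^2m$, the DN attack makes at most $768\,h^2\eta^{-4/3}$ errors.*

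*(b) If $h=o(\sqrt m)$ and $t\ge m\log^2m$, the activities of the wrongly reconstructed edges sum to $o(m)$.*

**Corollary 3.** *Fix $a$, and consider simple graphs in which any $v$ vertices span at most $av$ edges, such as planar graphs or graphs of bounded degree. If $h=o(\sqrt m)$ and $t\ge m\log^2m$, then with probability $1-\mathrm{neg}(m)$ the DN attack recovers all but $o(m)$ weights of every database.*

The theorem rests on the following inequality, proved in Appendix C. It shows that bridges cannot cancel one another as the two sides of a block do.

**Lemma 2.** *For every graph, every nonzero $w\in\mathbb R^m$, and uniform $S$,*

$$\operatorname{Var}\,w(\Lambda(S))\ \ge\ \frac{\big(\sum_e\eta_ew_e^2\big)^{4/3}}{12\,\big(\sum_ew_e^2\big)^{1/3}}.$$

**Remark 2.** We do not know whether the exponent $4/3$ in Theorem 3(a) can be lowered. Our results also do not address the *complex setting* of [CM12], in which $\Lambda$ depends on the secret weights.

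## APPENDIX

## A. THE NEGATIVE RESULT: PROOFS

### A.1 Disqualifying lemma for cubes

We use the standard lower bound on binomial tails. There is an absolute $C_0\ge1$ such that a sum $R_N$ of $N$ independent uniform signs satisfies

$$\Pr[|R_N|>u]\ge C_0^{-1}\exp(-C_0u^2/N)\qquad(0\le u\le N/2).$$

**Proof of Lemma 1.** First, every function $p$ of the coordinates of $X$ other than $e$ satisfies

$$\mathbb E(X_e-p)^2\ge\eta_e/4. \tag{2}$$

To see this, divide the subsets of $[m]$ into pairs $\{S-e,S\}$ with $e\in S$. In an $\eta_e$ fraction of the pairs, $e$ is active in $S$. On such a pair $p$ is constant and $X_e$ takes both values, and $\frac12(p^2+(1-p)^2)\ge\frac14$.

Let $X'$ be obtained from $X$ by resampling the coordinates in $T$ from their conditional distribution given the coordinates outside $T$. Then $X'$ has the distribution of $X$, and $X-X'$ vanishes outside $T$. For $e\in T$, let $p_e$ be the conditional mean of $X_e$ given the coordinates outside $T$. By (2),

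$$\Pr[X_e\ne X'_e]=2\,\mathbb E[p_e(1-p_e)]=2\,\mathbb E(X_e-p_e)^2\ge\eta/2.$$

Let $N$ be the number of coordinates where $X$ and $X'$ differ. Since $\mathbb EN\ge\eta|T|/2$ and $N\le|T|$, we have

$$\Pr[N\ge\eta|T|/4]\ge\eta/4.$$

Fix $X,X'$ with $N\ge\eta|T|/4$, and put $u=4h/\gamma$. The assumption on $|T|$ gives

$$N\ge32C_0\gamma^{-2}(h+h^2/L),$$

so $u\le N/2$ and $C_0u^2/N\le L/2$.

Now choose $\sigma\in\{-1,1\}^T$ uniformly. The coordinates of $w^\sigma$ outside $T$ do not contribute to $\langle w^\sigma,X-X'\rangle$, so this product is distributed as $\gamma R_N$. Averaging over $X$ and $X'$ gives

$$\Pr_{\sigma,X,X'}\big[|\langle w^\sigma,X-X'\rangle|>4h\big]\ge\frac{\eta}{4C_0}\exp(-L/2).$$

The same bound holds for some fixed $\sigma$. On this event, one of $|\langle w^\sigma,X\rangle|$ and $|\langle w^\sigma,X'\rangle|$ exceeds $2h$. These two variables have the same distribution, and the lemma follows. ∎

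### A.2 The surviving error vectors

Let $X^{(j)}$ be the indicator vector of $\Lambda(S_j)$. From now on,

$$\mathcal W=\{w\in[-1,1]^m:\ |\langle w,X^{(j)}\rangle|\le2h\text{ for all }j\}.$$

This is a symmetric convex body that depends only on the queries. Whenever $x$ solves the linear program for a database $d$, we have $x-d\in\mathcal W$.

The ε-net theorem [BEHW89] states the following, for an absolute constant $C_1$. Given a class of VC dimension $v$, a sample of size at least $C_1\delta^{-1}(v\log(2/\delta)+\log(1/\beta))$ meets every member of probability at least $\delta$, except with probability $\beta$.

Apply it to the halfspaces of $\mathbb R^m$, with $v=m+1$, $\beta=2^{-m}$ and $\delta=\eta\exp(-L/2)/(16C_0)$. The required sample size is $O(m/\delta^2)$, which is at most $t$ when $C$ is large.

If $w$ satisfies the conclusion of Lemma 1, then one of the halfspaces $\{y:\pm\langle w,y\rangle>2h\}$ has probability at least $\delta$. That halfspace contains some $X^{(j)}$, so $w\notin\mathcal W$. Hence, with probability at least $1-2^{-m}$:

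> $(*)$ For every $\gamma\in(0,1]$, the body $\mathcal W$ does not $\gamma$-shatter any subset of $U$ of size at least $128C_0k/\gamma^2$.

We assume $(*)$ for the rest of Appendix A.

**Proof of Corollary 2.** Suppose that the databases consistent with the answers realize all binary patterns on a set $T$. The difference of two consistent databases lies in $\mathcal W$. Taking pairs with complementary patterns shows that $\mathcal W$ $1$-shatters $T$. By $(*)$, the consistent databases have VC dimension $O(k)$. The Sauer-Shelah lemma gives the claim. ∎

### A.3 Short labels

Define the norm $\|y\|_*=\max_{w\in\mathcal W}\langle y,w\rangle$. Each coordinate vector $\mathbf 1_e$ has norm at most $1$. Below, the $\varepsilon_i$ are independent uniform signs.

**Lemma 3** (Elton's theorem, in the form of [MV03, Theorem 3]). *There is an absolute $c_1\in(0,1]$ such that the following holds. Let $y_1,\dots,y_r$ lie in the unit ball of a Banach space, with $\mathbb E\|\sum_i\varepsilon_iy_i\|\ge\theta r$. Then there is a set $I\subseteq[r]$ with $|I|\ge c_1\theta^2r$ such that $\|\sum_{i\in I}a_iy_i\|\ge c_1\theta\sum_{i\in I}|a_i|$ for all real $a_i$.*

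Put $\theta=\alpha/16$ and $r=\lceil128C_0k/(c_1^3\theta^4)\rceil$. A *label* is an average of $r$ vectors of the form $\pm\mathbf 1_e$, with repetitions allowed. Since $k\le r=O_\alpha(k)$, the number of labels is at most

$$\binom{2m+r-1}{r}\le(3+6m/r)^r\le\exp(\alpha K/16), \tag{3}$$

provided $C$ is large enough in terms of $\alpha$.

**Lemma 4.** *Let $D\subseteq U$ be nonempty, let $\tau\in\{-1,1\}^D$, and let $\phi=|D|^{-1}\sum_{e\in D}\tau_e\mathbf 1_e$. Then some label $\psi$ satisfies $\|\phi-\psi\|_*\le2\theta$.*

**Proof.** We claim that all $e_1,\dots,e_r\in U$ satisfy

$$\mathbb E\Big\|\sum_i\varepsilon_i\mathbf 1_{e_i}\Big\|_*<\theta r. \tag{4}$$

Suppose not. Take $I$ from Lemma 3, and put $\gamma=c_1\theta$. The edges $e_i$ with $i\in I$ are distinct, because their coordinate vectors are linearly independent. They form a set $T$ of size at least $c_1\theta^2r\ge128C_0k/\gamma^2$.

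The inequality in Lemma 3 says that the support function of the projection of $\mathcal W$ on $\mathbb R^T$ dominates that of $[-\gamma,\gamma]^T$. The projection is compact and convex, so it contains this cube. This contradicts $(*)$ and proves (4).

Now draw $e_1,\dots,e_r$ independently and uniformly from $D$, and put $\psi=r^{-1}\sum_i\tau_{e_i}\mathbf 1_{e_i}$. Then $\mathbb E\psi=\phi$. By symmetrization and (4),

$$\mathbb E\|\psi-\phi\|_*\le\frac2r\,\mathbb E\Big\|\sum_i\varepsilon_i\mathbf 1_{e_i}\Big\|_*\le2\theta.$$

Some outcome $\psi$ is therefore as required. ∎

### A.4 Proof of Theorem 1

Let $\mathcal B$ consist of the databases $d$ that have a *witness*. A witness is a vector $w\in\mathcal W$ such that $d+w\in[0,1]^m$ and $|w_e|\ge\frac12$ for at least $K$ edges of $U$. If the attack errs on $K$ edges of $U$, then $x-d$ is a witness. It remains to bound the probability of $\mathcal B$.

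For each $d\in\mathcal B$, fix a witness $w$. Let $D$ consist of the $K$ edges of $U$ with the largest $|w_e|$, and put $\tau_e=1-2d_e$. The constraint $d+w\in[0,1]^m$ gives

$$\tau_ew_e=|w_e|\qquad\text{for every }e\in[m]. \tag{5}$$

Let $\phi=K^{-1}\sum_{e\in D}\tau_e\mathbf 1_e$, and assign to $d$ a label given by Lemma 4.

Suppose that $d'\in\mathcal B$, with corresponding vectors $w'$ and $\phi'$, has the same label as $d$. Since $w'\in\mathcal W$,

$$\langle\phi'-\phi,w'\rangle\le\|\phi'-\phi\|_*\le4\theta. \tag{6}$$

Let $d'$ differ from $d$ on exactly $j$ edges of $D$, and consider the sum $K\langle\phi,w'\rangle=\sum_{e\in D}\tau_ew'_e$. By (5) for $d'$, those $j$ edges contribute nonpositive terms. The other terms add up to at most the sum of the $K-j$ largest values of $|w'_e|$ on $U$.

On the other hand, $K\langle\phi',w'\rangle$ is the sum of the $K$ largest such values, and each of these is at least $\frac12$. Hence

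$$K\langle\phi'-\phi,w'\rangle\ge j/2.$$

Together with (6), this gives $j\le8\theta K=\alpha K/2$.

For each label in use, fix one database $d$ carrying it, along with its set $D$. Every database with that label differs from $d$ on at most $\alpha K/2$ edges of $D$. Under an $\alpha$-unpredictable distribution, the number of differences from $d$ on $D$ stochastically dominates $\mathrm{Bin}(K,\alpha)$. By the Chernoff bound, the databases with this label have total probability at most $\exp(-\alpha K/8)$.

Summing over the labels with (3) gives $\Pr[\mathcal B]\le\exp(-\alpha K/16)$. ∎

## B. THE POSITIVE RESULTS: PROOFS

### B.1 The balancing rule

**Proof of Proposition 1.** Consider a block of any even size $s$. By symmetry, take $e\in P^+$. Given $e\in S$, the imbalance $\Delta_0$ of $S-e$ is distributed as $\mathrm{Bin}(s-1,\frac12)-s/2$. It is negative with probability $\frac12$, and the probabilities of the values $-1,-2,\dots$ are nonincreasing. So with probability at least $\frac14$ we have $\Delta_0=-(2j+1)$ for some $j\ge0$.

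In that case the imbalance of $S$ is $-2j$. The same $2j$ edges of $P^-$ are omitted from $S$ and from $S-e$, so $e$ is active.

Adding an edge changes the number of omitted edges by at most two. Inserting it in an ordered list changes a prefix of fixed length in at most two places. Hence $\Lambda(S)$ changes in at most five places.

Finally, the numbers of selected edges on the two sides differ by at most one. Call the weights on a block *pure* if they form the indicator of $P^+$ or of $P^-$. For pure weights, the selected set $R$ of the block satisfies

$$\big|d(R)-|R|/2\big|\le\tfrac12, \tag{7}$$

and the two pure choices give opposite values of $d(R)-|R|/2$. The answer $|R|/2$ therefore serves for both. ∎

### B.2 Proof of Theorem 2

**Parameters.** Choose $b=2^\ell$ with $1/(8\eta)<b\le1/(4\eta)$. Put

$$g=\Big\lfloor\max\Big(2h,\frac{h^2}{2\log t}\Big)\Big\rfloor,\qquad n=bg.$$

Then $\eta k/8\le g\le2\eta k$, and so $k/64\le n\le k/2\le m/16$. Let $s$ be the largest even integer with $ns2^s\le m/2$. We have $s\ge2$ and $(s+2)2^{s+2}>m/k$. Hence $s=\Omega(\log(2+m/k))$.

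**The selection function.** Form $b$ disjoint *zones*. Each zone consists of $g$ *groups*, and each group consists of $2^s$ blocks of size $s$. This uses at most $m/2$ edges. Since $3\ell\le3n\le m/2$, we can also set aside $\ell$ disjoint triples of *control edges* outside the zones.

Given $S$, each triple defines a bit, which records whether $S$ contains at least two of its edges. These $\ell$ bits name one zone, called *open*. The function $\Lambda$ applies the balancing rule to each block of the open zone and selects nothing in the other zones. It also selects all edges of $S$ outside the zones.

An edge in a zone has activity at least $1/(4b)\ge\eta$. A control edge is active whenever the other two edges of its triple are both present or both absent, which has probability $\frac12$. All remaining edges are always active.

**The mechanism.** In each group that has a block with pure weights, call the first such block *hidden*. Let $\bar d$ be $d$ with all entries of hidden blocks replaced by $\frac12$. The mechanism answers $\bar d(\Lambda(S))$ if this is within $h$ of $d(\Lambda(S))$. Otherwise it answers exactly. Its perturbation is thus always at most $h$.

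**Analysis.** Fix the adversary's coins. Consider the *ideal run*, in which every query $S$ is answered by $\bar d(\Lambda(S))$. Its queries and its output depend only on $\bar d$. Given $\bar d$, the hidden blocks take their two pure values independently and uniformly.

By (7), for each query of the ideal run, $d(\Lambda(S))-\bar d(\Lambda(S))$ is then a sum of at most $g$ independent symmetric terms in $[-\frac12,\frac12]$. If $g\le2h$, its absolute value never exceeds $h$. Otherwise $g\le h^2/(2\log t)$, and by Hoeffding's inequality it exceeds $h$ with probability at most

$$2\exp(-2h^2/g)\le2t^{-4}.$$

So the real run equals the ideal run except with probability at most $2t^{-3}\le1/t$.

The $n$ groups contain hidden blocks independently, each with probability $1-(1-2^{1-s})^{2^s}>0.8$. The two pure values of a block are complementary. Given $\bar d$, the ideal output is therefore wrong on at least $s/2$ edges of each hidden block with probability at least $\frac12$, independently across blocks.

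The number of blocks with this many errors thus dominates $\mathrm{Bin}(n,0.4)$. It is at least $n/5$ except with probability at most $\exp(-2n/25)$. These blocks contain at least $ns/10=\Omega(k\log(2+m/k))$ errors. ∎

## C. RESULTS FOR BRIDGE COUNTERS: PROOFS

### C.1 Proof of Lemma 2

Let $\chi_e=1$ if $e\in S$, and $\chi_e=-1$ otherwise. For a function $G$ of $S$, write $\partial_eG=G(S+e)-G(S-e)$. Then

$$\mathbb E[\chi_eG]=\tfrac12\,\mathbb E[\partial_eG].$$

Let $A_e$ indicate that $S-e$ does not connect the endpoints of $e$. It does not depend on $\chi_e$, and its mean is $\eta_e$. We have $A_e=-\partial_e\kappa$, where $\kappa(S)$ counts connected components on the full vertex set. Hence, for $e\ne f$,

$$\partial_fA_e=\partial_eA_f=:-I_{ef}.$$

Since $A_e$ is a decreasing indicator, $I_{ef}\in\{0,1\}$. Also, $I_{ef}$ depends on neither $\chi_e$ nor $\chi_f$. Define

$$F=w(\Lambda(S))=\sum_{e\in S}w_eA_e,\qquad Y=\sum_ew_e\chi_eA_e,\qquad Z=\sum_ew_e\chi_e,$$

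$$Q=\sum_e\eta_ew_e^2,\qquad J=\sum_{e\ne f}w_ew_f\,\mathbb EI_{ef},$$

where the last sum is over ordered pairs. Both $Y$ and $Z$ have mean zero. We compute three expectations.

First, when $A_e=1$, adding $e$ creates no cycle, so $\partial_eF=w_e$. Thus

$$\mathbb E[FY]=\tfrac12\sum_ew_e\,\mathbb E[A_e\,\partial_eF]=Q/2. \tag{8}$$

Second, in general $\partial_eF=w_eA_e-\sum_{f\in S-e}w_fI_{ef}$. Thus

$$\mathbb E[FZ]=Q/2-J/4. \tag{9}$$

Third, condition on all edges other than two distinct edges $e,f$. Then $A_e$ depends only on $\chi_f$, and $A_f$ depends only on $\chi_e$. So the conditional mean of $(\chi_fA_e)(\chi_eA_f)$ is $(-I_{ef}/2)^2=I_{ef}/4$. Thus

$$\mathbb E[Y^2]=Q+J/4. \tag{10}$$

The term $J$ measures the interaction between edges, and it cancels when (9) and (10) are added. Let $\rho^2=\operatorname{Var}F$. Since $\mathbb EZ^2=\|w\|_2^2$, the Cauchy-Schwarz inequality gives

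$$\mathbb E[Y^2]=\tfrac32Q-\mathbb E[FZ]\le\tfrac32Q+\rho\|w\|_2.$$

Applying Cauchy-Schwarz also to (8), we obtain

$$Q^2/4\le\rho^2\,\mathbb E[Y^2]\le\tfrac32Q\rho^2+\rho^3\|w\|_2. \tag{11}$$

Suppose that $\rho^2<Q^{4/3}/(12\|w\|_2^{2/3})$. Since $Q\le\|w\|_2^2$, this gives $\rho^2<Q/12$, so the first term on the right of (11) is less than $Q^2/8$. The second term is less than $12^{-3/2}Q^2<Q^2/8$. This contradicts (11). ∎

### C.2 Proofs of Theorem 3 and Corollary 3

We use the matrix Chernoff bound [Tro12]. Let $M_1,\dots,M_t$ be independent positive semidefinite $m\times m$ matrices with mean $\mathrm{Id}$ and norm at most $R$. Then $t^{-1}\sum_jM_j\succeq\frac12\mathrm{Id}$, except with probability at most $m\exp(-t/(8R))$.

**Proof of Theorem 3.** Let $0<\lambda\le1$ and $H=\mathbb E[XX^{\top}]+\lambda\,\mathrm{Id}$. Apply the bound with $R=2m/\lambda$ to

$$M_j=H^{-1/2}\big(X^{(j)}X^{(j)\top}+\lambda\,\mathrm{Id}\big)H^{-1/2}.$$

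Except with probability at most $m\exp(-t\lambda/(16m))$, every $w$ in the body $\mathcal W$ of Section A.2 satisfies

$$\mathbb E\langle w,X\rangle^2\le\frac2t\sum_j\langle w,X^{(j)}\rangle^2+\lambda\|w\|_2^2\le8h^2+\lambda\|w\|_2^2. \tag{12}$$

This applies to $w=x-d$ for every database $d$ and every solution $x$. Each wrongly reconstructed edge has $w_e^2\ge\frac14$.

For (a), take $\lambda=\eta^{4/3}/24$, so the failure probability is negligible. By Lemma 2, the left side of (12) is at least $2\lambda\|w\|_2^2$. Hence the number of errors is at most

$$4\|w\|_2^2\le32h^2/\lambda=768\,h^2\eta^{-4/3}.$$

For (b), take $\lambda=1/\sqrt{\log m}$, so the failure probability is again negligible. Since $\|w\|_2^2\le m$, Lemma 2 and (12) give

$$\Big(\sum_e\eta_ew_e^2\Big)^{4/3}\le12m^{1/3}(8h^2+\lambda m)=o(m^{4/3}).$$

The activities of the wrongly reconstructed edges sum to at most $4\sum_e\eta_ew_e^2=o(m)$. ∎

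**Proof of Corollary 3.** Fix an integer $z\ge1$. At most $2m/z$ vertices have degree greater than $z$, and they span at most $2am/z$ edges. Every other edge has an endpoint of degree at most $z$. Such an edge is a bridge whenever it is the only edge of $S$ at that endpoint, so its activity is at least $2^{1-z}$.

By Theorem 3(b), the number of errors is at most $2am/z+2^{z}\cdot o(m)$. Since $z$ is arbitrary, this is $o(m)$. ∎
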